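# A Short Proof of the Network Minmax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis and Papadimitriou showed that a graphical game whose edges are zero-sum games reduces in polynomial time to a symmetric two-person zero-sum game. We prove this by writing down one skew-symmetric matrix and reading its three kinds of rows. An exact Nash equilibrium of the network is recovered by dividing by one coordinate. The proof involves no approximation or rounding, and it invokes no other theorem.

## 1 Introduction

Von Neumann's minmax theorem [14] concerns two adversaries. In 2009, Daskalakis and Papadimitriou [9] extended its reach to any number of them, placed at the nodes of a graph. Each node picks one action, uses it in a zero-sum game against every neighbor, and collects the total. Their main theorem reduces such a network to a single symmetric zero-sum game. In this paper we give a simpler proof, by means of a different reduction.

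**Representing a Network.** The natural plan, which is that of [9], is to let two players choose among the actions of all the nodes, and to pay them according to the edge on which their choices meet. This works if they give every node the same probability. But why should they? Suppose that the network is one edge, that each endpoint has one action, and that $u$ wins $a \in (0,1)$ from $v$. Then both players choose $u$, and $v$ is never represented.

The remedy in [9] is a side game with exponentially large stakes. It makes the probabilities nearly equal. The error must then be estimated, carried over to the network, and removed with a linear program and a bound on the bit complexity of its solutions.

We make the probabilities *exactly* equal. For each node we add a strategy, its *guard*, which beats the actions of that node. We add one more strategy, $\star$, which beats every guard and loses to every action. In equilibrium every guard is played, and so must break even. This says precisely that its node has the same probability as $\star$. A guard treats all actions of its node alike, so it does not disturb the choice among them. In the example above, the two actions and $\star$ get probability $1/5$ each, and the guards get $(1+a)/5$ and $(1-a)/5$. The guards absorb the whole imbalance.

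**Related work.** Bregman and Fokin [4] solved these games with very large linear programs. Adler (see [9, footnote 3]) observed that equal probabilities can be imposed as linear constraints. The simplest treatment we know is that of Cai, Candogan, Daskalakis and Papadimitriou [6], following Cai and Daskalakis [7]. They minimize the sum of the nodes' best-response payoffs, and show that the optimum is zero by Nash's theorem or by duality.

That argument is short, but it ends at a linear program, and the theorem of [9] needs a second step. One can run a polynomial-time linear programming algorithm [13] inside the reduction, which leaves the two-person game with nothing to do. Or one can convert the program and its dual into a game. Dantzig's conversion [8] has a degenerate case that must be excluded. The general single-game conversions that repair it [1, 5, 15], including the recent simplified treatment of Adler and von Stengel [2], use an a priori bound on basic solutions. Our proof replaces both steps. It needs no fixed point theorem, duality theorem, linear programming algorithm, or bound on basic solutions.

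Its ingredients have precedents. When the network's payoffs are all zero, our matrix is the Gale–Kuhn–Tucker symmetrization [10] of the node–action incidence matrix. Dividing by the last coordinate is the device of [8, 10], and our argument that this coordinate is positive is the usual one for that symmetrization. The guards play the role of the best-response variables in [6] and in Howson's complementarity formulation [12]. Auxiliary strategies that force exact uniformity also appear in recent reductions from bipartite polymatrix games to general-sum bimatrix games [3, 11]. What is new, to our knowledge, is that placing the network's payoffs in an empty diagonal block of the Gale–Kuhn–Tucker matrix gives the entire reduction.

**Definitions.** A *zero-sum graphical polymatrix game* $\mathcal{GG}$ has a graph on the nodes $[n]$ and a nonempty set of actions $[m_u]$ for each node $u$. Each edge $[u,v]$ carries an $m_u\times m_v$ payoff matrix $A^{u,v}$ for $u$, and the matrix $A^{v,u}=-(A^{u,v})^{\mathrm T}$ for $v$. A node's payoff is the sum over its edges. In statements about running time, all data are rational.

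Write $(u:i)$ for action $i$ of node $u$, and let $N=\sum_u m_u$. Let $A$ be the $N\times N$ matrix whose $(u,v)$ block is $A^{u,v}$ if $[u,v]$ is an edge and zero otherwise, so that $A^{\mathrm T}=-A$. Let $B$ be the $n\times N$ incidence matrix, given by $(Bx)_u=\sum_i x_{u:i}$. We write $\mathbf 1$ for an all-ones column of any length.

A *profile* is a vector $p\ge 0$ with $Bp=\mathbf 1$, that is, a mixed strategy for each node. Against $p$, action $i$ earns node $u$ the expected payoff $(Ap)_{u:i}$. The profile is a *Nash equilibrium* if, at every node, each action of positive probability maximizes this payoff.

A *symmetric zero-sum bimatrix game* is a two-person game $(S,-S)$ with $S^{\mathrm T}=-S$. Such a matrix satisfies $y^{\mathrm T}Sy=0$ for every $y$.

## 2 Main Result

**Theorem 1** ([9, Theorem 2]). *Given a zero-sum graphical polymatrix game $\mathcal{GG}$, one can construct in polynomial time a symmetric zero-sum bimatrix game $\mathcal G$, every Nash equilibrium of which yields, in polynomial time, an exact Nash equilibrium of $\mathcal{GG}$.*

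*Proof of Theorem 1:* Divide $A$ by one plus the sum of the absolute values of its entries. This preserves the equilibria, and afterwards *the absolute values in each row of $A$ sum to less than $1$.*

**Definition 1 (Guarded Game).** *The game $\mathcal G=(S,-S)$ has as strategies the $N$ actions, the $n$ guards and $\star$, in this order, and*

$$
S=\begin{pmatrix} A & -B^{\mathrm T} & \mathbf 1\\ B & 0 & -\mathbf 1\\ -\mathbf 1^{\mathrm T} & \mathbf 1^{\mathrm T} & 0\end{pmatrix}.
$$

Clearly $S^{\mathrm T}=-S$. Let $(y,z)$ be any Nash equilibrium of $\mathcal G$. The column player could pay zero by copying $y$, so $y^{\mathrm T}Sz\le 0$. Since $y$ is a best response to $z$, no row earns more, and hence $Sz\le 0$. Now $0=z^{\mathrm T}Sz$ is a sum of nonpositive terms $z_k(Sz)_k$, so $(Sz)_k=0$ whenever $z_k>0$.

Write $z=(x,w,t)$ for the probabilities of the actions, the guards and $\star$. The three kinds of rows say that, for all $u$ and $i$,

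$$
(Ax)_{u:i}+t\le w_u,\quad\text{with equality if } x_{u:i}>0; \tag{1}
$$

$$
\sum_j x_{u:j}\le t,\quad\text{with equality if } w_u>0; \tag{2}
$$

$$
\mathbf 1^{\mathrm T}w\le \mathbf 1^{\mathrm T}x. \tag{3}
$$

**Lemma 1.** *We have $t>0$, and $p=x/t$ is a profile.*

*Proof of Lemma 1:* If $t=0$, then $x=0$ by (2) and $w=0$ by (3), which is impossible because $z$ is a distribution. So $t>0$. By (2), every entry of $x$ lies in $[0,t]$, and our scaling gives $|(Ax)_{u:i}|<t$. Then (1) shows that $w_u>0$ for every $u$. Hence (2) is an equality for every $u$. ■

Dividing (1) by $t$, we get

$$
(Ap)_{u:i}\le \frac{w_u}{t}-1,\quad\text{with equality if } p_{u:i}>0. \tag{4}
$$

The right side does not depend on $i$. So every action that $u$ plays is a best response, and $p$ is a Nash equilibrium of $\mathcal{GG}$. Writing down $S$ and dividing $x$ by $t$ both take polynomial time. ■

As in [9], it follows that an equilibrium of $\mathcal{GG}$ can be found in polynomial time, because two-person zero-sum games have equilibria [14] and can be solved by linear programming [13].

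The construction gives more than the theorem asks for: it loses no equilibria, and it displays the payoff $P_u(p)=\sum_i p_{u:i}(Ap)_{u:i}$ of every node. Let $P(p)$ be the vector of these payoffs in the scaled game.

**Proposition 1.** *The map*

$$
p\;\longmapsto\;\frac{1}{2n+1}\,\bigl(p,\ \mathbf 1+P(p),\ 1\bigr)
$$

*is a bijection from the Nash equilibria of $\mathcal{GG}$ to the equilibrium strategies of $\mathcal G$.*

*Proof.* The map is clearly injective. Since $\sum_uP_u(p)=p^{\mathrm T}Ap=0$, the entries of $(p,\mathbf 1+P(p),1)$ sum to $2n+1$ for every profile $p$.

Let $(x,w,t)$ be an equilibrium strategy and $p=x/t$. Averaging (4) with the weights $p_{u:i}$ gives $w_u=t(1+P_u(p))$. Hence $t=1/(2n+1)$, and $(x,w,t)$ is the image of the equilibrium $p$.

Conversely, let $p$ be a Nash equilibrium and $z$ its image. Then $z$ is a distribution, because $|P_u(p)|<1$. It satisfies (1) because $p$ is an equilibrium, and it satisfies (2) and (3) with equality. Thus $Sz\le0$, so $(z,z)$ is a Nash equilibrium of $\mathcal G$. ■

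## 3 Distributed Learning

The side game of [9] is used there a second time, to show that no-regret play converges to equilibrium on average. It is known that this can be proved directly [7] (see also [6]). We include that argument to show that nothing is lost by discarding the side game. No scaling of $A$ is needed here.

**Definition 2 (Regret).** *In a sequence of profiles $p^1,\dots,p^T$, node $u$ has regret at most $g(T)$ if, for every profile $q$,*

$$
\sum_{s=1}^T\sum_i\,(q_{u:i}-p^s_{u:i})\,(Ap^s)_{u:i}\le g(T). \tag{5}
$$

**Theorem 2** ([9, 7]). *If every node has regret at most $g(T)$, then no node can gain more than $n\,g(T)/T$ by deviating from $\bar p=\frac1T\sum_s p^s$.*

*Proof.* Sum (5) over the nodes and use $(p^s)^{\mathrm T}Ap^s=0$. This gives $q^{\mathrm T}A\bar p\le n\,g(T)/T$ for every profile $q$. If $q$ differs from $\bar p$ at one node only, that node's gain is $(q-\bar p)^{\mathrm T}A\bar p=q^{\mathrm T}A\bar p$. ■

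Taking $q=\bar p$ shows that $g(T)\ge0$, so this implies the bound $2.3\,n\,g(T)/T+2/T$ of [9, Theorem 3].

## 4 Discussion

The same reduction handles the larger class of games treated in [4, 6, 7], in which the edge games are arbitrary but the payoffs of all nodes always sum to zero. There $p^{\mathrm T}Ap=0$ for every profile. Applying this to $p$, $q$ and $(p+q)/2$ gives $q^{\mathrm T}Ap=-p^{\mathrm T}Aq$. So the skew-symmetric matrix $K=(A-A^{\mathrm T})/2$ satisfies $q^{\mathrm T}Kp=q^{\mathrm T}Ap$ for all profiles $p,q$. A profile $p$ is a Nash equilibrium exactly when $q^{\mathrm T}Ap\le p^{\mathrm T}Ap$ for all profiles $q$. Hence $A$ and $K$ have the same equilibria, and Theorem 1 applies to $K$.

Because the correctness proof never refers to bit lengths, the reduction also works for real payoffs, or over any ordered field, with $O(N^2)$ arithmetic operations and comparisons. Its one cost is the $n+1$ additional strategies. Can an equally simple exact reduction do without them?
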